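# A Short Proof That Scaled Newton Iteration for the Generalized Inverse Is Tchebychev Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan and Schreiber proved that, after $k$ steps of their scaled Newton iteration for the generalized inverse, the residual polynomial is the scaled Tchebychev polynomial of degree $2^k$. Their proof, like a later one by Bergamaschi and Martínez, depends on expressing the acceleration parameters through values of Tchebychev polynomials.

We show that this calculation can be omitted. Up to a constant factor, one step replaces the residual polynomial $r$ by $2r^2-r(a)^2$, where $[a,b]$, $0\le a<b$, is the interval used to set the parameters. This rule is homogeneous in $r$, so constant factors need not be tracked. The theorem then follows from the double angle formula and $r(0)=1$. The proof covers real matrices of any shape and rank, in exact arithmetic.

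**Key Words:** Generalized inverse, Newton iteration, Tchebychev polynomials.

## 1. Introduction

Schulz [6] introduced the Newton iteration $X_{k+1}=(2I-X_kA)X_k$ for matrix inversion, and Ben-Israel and Cohen [2] studied its convergence to the generalized inverse. Schreiber [5] proposed multiplying each iterate by a scalar. The main theorem of Pan and Schreiber [4, Theorem 4.1] says that their choice of these scalars yields exactly the Tchebychev residual polynomials.

We know two proofs in detail. Both rest on a formula for the $k$-th parameter $\alpha_k$ in terms of the value $\beta_k$ of a shifted Tchebychev polynomial at the origin:

$$\alpha_k=1+1/\beta_k,\qquad k\ge1. \tag{1.1}$$

In [4], the verification of (1.1) is left to the reader, as is a second calculation that uses (1.1) to turn the Newton recurrence into the Tchebychev recurrence. Bergamaschi and Martínez [3, Theorem 3.1] give the details in the setting of symmetric positive definite matrices. They derive a recurrence for the $\alpha_k$ alone and put the Tchebychev recurrence into Newton form. They then check that the coefficients agree at $k=1$ and obey the same recurrence afterwards.

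Our proof is shorter in the following respects:

- it does not use (1.1), or any recurrence for the $\beta_k$ or for the $\alpha_k$ alone;
- it needs no separate treatment of the first step;
- its only calculation is the one-line identity (4.2) below.

The polynomial recursion (4.1) and the use of the double angle formula are taken from [4]. We also use the fact that the running lower bound is the image of the left end of the interval. This is implicit in the definitions of [4], and its analogue for the polar decomposition is explicit in Amsel, Persson, Musco and Gower [1, Theorem 3.1]. Our contribution is to use that fact to make the recurrence homogeneous.

Tchebychev approximation of the scalar function $1/x$ is related to Newton's method in [7]. We have not seen the full text of that paper and make no comparison with its arguments.

### 1.1 Contents

Sections 2 and 3 define the polynomials and the iteration. Section 4 contains the theorem and its proof. Section 5 recovers (1.1), optimality and the error bound as consequences, and Section 6 comments on the argument.

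## 2. Notation

All quantities are real. The matrix $A$ is $m\times n$, its Moore-Penrose generalized inverse is $A^+$, and $\|\cdot\|_2$ is the spectral norm. We fix numbers $0\le a<b$. In [4] these are called $\sigma_{\min}$ and $\sigma_{\max}$, and they bound the nonzero eigenvalues of $A^TA$.

Let $T_N$ be the polynomial of degree $N$ with $T_N(\cos\theta)=\cos N\theta$, and put

$$C_k(\zeta)\equiv T_{2^k}(\gamma\zeta+\delta),\qquad \gamma=\frac{2}{b-a},\qquad \delta=-\frac{b+a}{b-a}.$$

Since $\cos2\theta=2\cos^2\theta-1$ and $\gamma a+\delta=-1=\cos\pi$, we have

$$C_{k+1}=2C_k^2-1,\qquad C_k(a)^2=1. \tag{2.1}$$

The *scaled Tchebychev polynomial* of degree $2^k$ on $[a,b]$ is $t_k\equiv C_k/C_k(0)$. (The proof below shows in passing that $C_k(0)\ne0$.)

## 3. The Scaled Newton Iteration

Let $B$ be any $n\times m$ matrix. The iterates are

$$X_0=\alpha_0B,\qquad X_{k+1}=\alpha_{k+1}(2I-X_kA)X_k, \tag{3.1}$$

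with parameters generated by

$$\alpha_0=\frac{2}{a+b},\qquad \alpha_{k+1}=\frac{2}{1+(2-\rho_k)\rho_k}, \tag{3.2}$$

$$\rho_0=\alpha_0a,\qquad \rho_{k+1}=\alpha_{k+1}(2-\rho_k)\rho_k. \tag{3.3}$$

These are well defined. Indeed $\rho_0\in[0,1]$, and if $\rho_k\in[0,1]$, then $w=(2-\rho_k)\rho_k$ and $\rho_{k+1}=2w/(1+w)$ also lie in $[0,1]$.

For $B=A^T$ this is the method of [4, equations (3.2), (4.1)–(4.6)], where $\rho_k$ is written $\underline{\rho}^{(k)}$. Allowing a general $B$ adds nothing to the length of the proof.

## 4. The Tchebychev Form of the Iterates

**Theorem 4.1.** *Let $0\le a<b$, let $A$ be $m\times n$ and $B$ be $n\times m$, and define $X_k$ by (3.1)–(3.3). Then for every $k\ge0$,*

$$X_k=p_k(BA)\,B,$$

*where $p_k$ is a polynomial of degree $2^k-1$ and $1-\zeta p_k(\zeta)=t_k(\zeta)$.*

**Remark.** The case $B=A^T$ is Theorem 4.1 of [4] in full. The case $m=n$, $B=I$ gives the equivalence proved in [3]. Pan and Schreiber also mention, without proof, an analogue for other initial iterates. If $\|I-X_0A\|_2\le\mu$ with $0<\mu<1$, we obtain one by taking $B=X_0$ and $[a,b]=[1-\mu,1+\mu]$. Then $\alpha_0=1$ and $I-X_kA=t_k(X_0A)$.

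**Proof.** Define polynomials in $\zeta$ by

$$p_0=\alpha_0,\qquad p_{k+1}=\alpha_{k+1}(2-\zeta p_k)p_k, \tag{4.1}$$

and let $r_k\equiv1-\zeta p_k$. The matrices $p_k(BA)B$ satisfy (3.1) and the numbers $a\,p_k(a)$ satisfy (3.3). Thus $X_k=p_k(BA)B$ and $\rho_k=1-r_k(a)$.

Because $(2-x)x=1-(1-x)^2$, equations (4.1) and (3.2) give

$$r_{k+1}=1-\alpha_{k+1}(1-r_k^2),\qquad \frac{2}{\alpha_{k+1}}=2-r_k(a)^2.$$

Therefore

$$\frac{2}{\alpha_{k+1}}\,r_{k+1}=2-r_k(a)^2-2(1-r_k^2)=2r_k^2-r_k(a)^2. \tag{4.2}$$

Now $r_0$ is a constant multiple of $C_0$, since both are linear and vanish at $(a+b)/2$. If $r_k=c\,C_k$, then by (2.1) the right side of (4.2) is $c^2(2C_k^2-1)=c^2C_{k+1}$. Hence every $r_k$ is a constant multiple of $C_k$.

Since $r_k(0)=1$, we have $C_k(0)\neq0$ and $r_k=C_k/C_k(0)=t_k$. This polynomial has degree $2^k$, so $p_k$ has degree $2^k-1$.

QED

## 5. Parameters, Optimality and Convergence

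The facts in this section are known, and the alternation argument for (ii) is classical. None of them was used above. We include them to show that the usual conclusions about the method follow from Theorem 4.1.

Assume that $a>0$, and let

$$\eta\equiv\ln\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\ \ge\ 2\sqrt{a/b}.$$

Then $\cosh\eta=|\delta|$, and the identity $T_N(\cosh\eta)=\cosh N\eta$ gives

$$\varepsilon_k\equiv\frac{1}{T_{2^k}(|\delta|)}=\frac1{\cosh(2^k\eta)}\le2\exp\!\left(-2^{k+1}\sqrt{a/b}\right). \tag{5.1}$$

**Corollary 5.1.** *Let $0<a<b$.*

*(i) We have $\rho_k=1-\varepsilon_k$ for $k\ge0$, and $\alpha_k=1+\varepsilon_k$ for $k\ge1$.*

*(ii) The maximum of $|t_k|$ on $[a,b]$ is $\varepsilon_k$. No polynomial $s$ of degree at most $2^k$ with $s(0)=1$ has a smaller maximum modulus there.*

*(iii) Suppose either that $B=A^T$ and the nonzero eigenvalues of $A^TA$ lie in $[a,b]$, or that $B=I$ and $A$ is symmetric with all its eigenvalues in $[a,b]$. Then*

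$$\|A^+-X_k\|_2\le\varepsilon_k\|A^+\|_2.$$

**Proof.** Let $N=2^k$. Since $T_N$ is even or odd, $t_k(\zeta)=\varepsilon_kT_N(-\gamma\zeta-\delta)$. Thus $1-\rho_k=t_k(a)=\varepsilon_k$. Equations (3.2) and (3.3) give $\alpha_{k+1}+\rho_{k+1}=2$, which completes (i).

The same formula for $t_k$ shows that $|t_k|\le\varepsilon_k$ on $[a,b]$. It also shows that $t_k$ takes the values $\pm\varepsilon_k$ alternately at the $N+1$ points where $\gamma\zeta+\delta=\cos(j\pi/N)$, $0\le j\le N$. If $|s|<\varepsilon_k$ on $[a,b]$, then $t_k-s$ is a nonzero polynomial with $N$ zeros in $(a,b)$ and another at the origin. Its degree is at most $N$, so this is impossible. This proves (ii).

In both cases of (iii) we have $B=BAA^+$, so $A^+-X_k=t_k(BA)A^+$. The matrix $BA$ is symmetric, and the range of $A^+$ is spanned by eigenvectors of $BA$ whose eigenvalues lie in $[a,b]$. The bound now follows from (ii).

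QED

Under the hypotheses of (iii), inequality (5.1) shows that the relative error is at most $\varepsilon\in(0,1)$ as soon as

$$k\ge\tfrac12\log_2(b/a)+\log_2\ln(2/\varepsilon).$$

Let $\kappa=\|A\|_2\|A^+\|_2$. When the bounds $a$ and $b$ are attained, the first term is $\log_2\kappa$ for $B=A^T$ and $\tfrac12\log_2\kappa$ for $B=I$. The corresponding term for the unscaled iteration from $\alpha_0A^T$ is about $2\log_2\kappa$ [4, Section 3]. These are the factors of two and four reported in [4].

## 6. Discussion

An unscaled Newton step squares the residual polynomial. Identity (4.2) says that, apart from a constant factor, a scaled step squares it and then subtracts half of the value of the square at $a$. The same operation takes $\cos\theta$ to $\cos^2\theta-\tfrac12=\tfrac12\cos2\theta$.

The proofs in [3] and [4] determine the constant factor at every step, and (1.1) is what they need in order to do so. Every residual polynomial equals one at the origin, however, so the factor can be left undetermined until the last line. Formula (1.1) then appears as a consequence, in Corollary 5.1(i).

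## References

[1] N. Amsel, D. Persson, C. Musco and R. M. Gower, "The Polar Express: Optimal Matrix Sign Methods and Their Application to the Muon Algorithm," arXiv:2505.16932, 2025.

[2] A. Ben-Israel and D. Cohen, "On Iterative Computation of Generalized Inverses and Associated Projections," *SIAM J. Numer. Anal.*, vol. 3, pp. 410-419, 1966.

[3] L. Bergamaschi and A. Martínez, "Parallel Newton-Chebyshev Polynomial Preconditioners for the Conjugate Gradient Method," arXiv:2008.01440, 2020.

[4] V. Pan and R. Schreiber, "An Improved Newton Iteration for the Generalized Inverse of a Matrix, with Applications," RIACS Technical Report 90.16, 1990; also *SIAM J. Sci. Stat. Comput.*, vol. 12, 1991. Theorem and equation numbers refer to the report.

[5] R. Schreiber, "Computing Generalized Inverses and Eigenvalues of Symmetric Matrices Using Systolic Arrays," in *Computing Methods in Applied Science and Engineering*, R. Glowinski and J.-L. Lions, editors, North-Holland, Amsterdam, 1984.

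[6] G. Schulz, "Iterative Berechnung der reziproken Matrix," *Z. Angew. Math. Mech.*, vol. 13, pp. 57-59, 1933.

[7] C. J. Walczyk, L. V. Moroz, V. Samotyy and J. L. Cieśliński, "Optimal Approximation of the 1/x Function Using Chebyshev Polynomials and Magic Constants," *ACM Trans. Math. Softw.*, 2025, doi:10.1145/3708472.
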